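\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the equivalence between multiclass processor sharing and random order service in the M/M/1 queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a stable single server queue in which several customer classes arrive as independent Poisson streams and have a common exponential service distribution. Avrachenkov and Bodas proved that, for each class, the waiting time tail under multiclass random order service (MROS) equals the load times the sojourn time tail under multiclass processor sharing (MPS). Their proof couples two tagged customers and then compares two sets of balance equations. We replace both steps by one observation: the periods during which someone is waiting under MROS are independent copies of the MPS busy period. The theorem then follows by counting customers. The same proof covers a renewal arrival stream with independent, identically distributed class labels, with the probability of delay in place of the load.
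\end{abstract}

\section{Introduction}

Consider one server and several classes of customers, each class having a weight. The server can use the weights to divide its capacity. Under discriminatory processor sharing (DPS) it divides the capacity among everyone present \cite{Kleinrock67}, and under generalized processor sharing (GPS) among the oldest customers of the different classes \cite{Parekh93}. The server can also take one customer at a time and use the weights to draw the next one. Drawing from all waiting customers gives discriminatory random order service (DROS) \cite{Haviv97}. Drawing from the oldest waiting customers of the different classes gives the randomized policy called weighted fair queueing (WFQ) in \cite{AB}.

For a single class with renewal arrivals and exponential service, Cohen \cite{Cohen84} noticed that the sojourn time under processor sharing is distributed as the waiting time of a delayed customer under random order service. Borst, Boxma, Morrison and N\'u\~nez-Queija \cite{Borst03} explained this by a coupling: the pool of customers sharing the server in one system evolves like the pool of waiting customers in the other. See \cite{Zhen10} for a version with balking.

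Avrachenkov and Bodas \cite{AB} introduced the families MPS and MROS, which contain the four policies above. They proved the equivalence for each class, assuming Poisson arrivals and a common exponential service distribution. Their proof has two parts. A coupling shows that two tagged customers who find the same queue length vector have equally distributed delays. The global balance equations then show that the stationary probabilities of finding that vector differ by a constant factor.

We give a shorter proof of their theorem under the same assumptions. We keep the observation of \cite{Borst03,AB} that the two pools have the same dynamics, but apply it from the moment a pool becomes nonempty. At that moment each pool consists of one new customer, so there are no stationary queue length vectors to compare. Cutting a queue into copies of its busy period is a classical device (see, e.g., \cite[Section 5.8]{Kleinrock75}). Our contribution is to use it for this equivalence. The proof also applies to one renewal stream with i.i.d.\ class labels, which answers, for that model, the question on renewal arrivals that closes \cite{AB}.

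\medskip
\noindent\textit{Organization:} Section~\ref{sec:policies} recalls the policies and two textbook facts. Section~\ref{sec:main} contains the proof and its consequences, and Section~\ref{sec:discussion} comments on the method.

\medskip
\noindent\textit{Notation:} There are $N$ classes. Class~$i$ has arrival rate $\lambda_i>0$ and weight $p_i>0$. We write $\Lambda=\sum_i\lambda_i$ and $\rho=\Lambda/\mu$, where $\mu$ is the service rate.

\medskip
\noindent\textit{Assumptions:} Service requirements are i.i.d.\ exponential with rate $\mu>\Lambda$, independent of the arrival times and classes. Except in Corollary~\ref{cor:renewal}, the classes arrive as independent Poisson streams. Equivalently, there is one Poisson stream of rate $\Lambda$, and each customer independently belongs to Class~$i$ with probability $\lambda_i/\Lambda$.

\section{The multiclass scheduling policies}
\label{sec:policies}

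Both policies of \cite{AB} depend on a vector $\bar\alpha\in\{1,2,\ldots,\infty\}^N$ and keep each class in order of arrival. For a nonzero vector $\bar n=(n_1,\ldots,n_N)$ of customer counts, put
\[
\beta_i(\bar n)=\min(n_i,\alpha_i),
\qquad
r_i(\bar n)=\frac{p_i}{\sum_{j=1}^N p_j\beta_j(\bar n)}.
\]
Under MPS$(\bar\alpha)$, let $\bar n$ count the customers present. Each of the first $\beta_i(\bar n)$ customers of Class~$i$ is served at speed $r_i(\bar n)$.

Under MROS$(\bar\alpha)$, customers are served one at a time without interruption, and $\bar n$ counts only those waiting. When a service ends, each of the first $\beta_i(\bar n)$ waiting customers of Class~$i$ has probability $r_i(\bar n)$ of being served next. A customer who finds the server idle starts service at once. All other customers are called \emph{delayed}.

The choice $\bar\alpha=(\infty,\ldots,\infty)$ gives DPS and DROS, and $\bar\alpha=(1,\ldots,1)$ gives GPS and WFQ.

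Let $S_i(\bar\alpha)$ be the steady state sojourn time of a Class~$i$ customer under MPS$(\bar\alpha)$. Let $W_i(\bar\alpha)$ be the steady state waiting time, excluding service, under MROS$(\bar\alpha)$. In both systems departures occur at total rate $\mu$ whenever someone is present, so the total number of customers is that of a stable M/M/1 queue. We start both systems empty and use two standard consequences.

\begin{itemize}
\item[(a)] \emph{Steady state probabilities are long run fractions.} Each system regenerates at arrivals that find it empty, with a finite mean number of customers per cycle. By the strong law for regenerative sequences \cite[Chapter VI]{Asmussen03}, the fraction of the first $m$ Class~$i$ customers whose MPS sojourn time exceeds $t$ tends almost surely to $P(S_i(\bar\alpha)>t)$. The same holds for MROS waiting times and $P(W_i(\bar\alpha)>t)$.

\item[(b)] \emph{Poisson arrivals see time averages} \cite{Wolff82}. In steady state a Class~$i$ arrival finds the system in its stationary distribution, which is how $S_i(\bar\alpha)$ and $W_i(\bar\alpha)$ are expressed in \cite{AB}. In particular, $P(W_i(\bar\alpha)>0)$ is the probability $\rho$ that the M/M/1 server is busy.
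\end{itemize}

\section{Comparing sojourn times in MPS with waiting times in MROS}
\label{sec:main}

The following is Theorem 1 of \cite{AB}.

\begin{theorem}
\label{thm:main}
Assume independent Poisson arrivals, i.i.d.\ exponential service requirements and $\rho<1$. Then for every $\bar\alpha$, every class $i$ and every $t\ge0$,
\[
P(W_i(\bar\alpha)>t)=\rho\,P(S_i(\bar\alpha)>t).
\]
\end{theorem}

\begin{proof}
Among the first $m$ Class~$i$ customers under MROS, suppose that $D_m$ are delayed and $L_m$ wait longer than $t$. By (a) and (b), almost surely $L_m/m\to P(W_i(\bar\alpha)>t)$ and $D_m/m\to\rho$. In particular $D_m\to\infty$.

Only delayed customers can wait longer than $t$. Hence $L_m/D_m$ is the fraction of the first $D_m$ delayed Class~$i$ customers who do so. By Lemma~\ref{lem:main} below, the waiting times of the successive delayed Class~$i$ customers have the same joint law as the sojourn times of the successive Class~$i$ customers under MPS. So (a) gives $L_m/D_m\to P(S_i(\bar\alpha)>t)$ almost surely. Now let $m\to\infty$ in
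\[
\frac{L_m}{m}=\frac{D_m}{m}\cdot\frac{L_m}{D_m}. \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:main}
Under the assumptions of Theorem~\ref{thm:main}, list in order of arrival the pairs (class, sojourn time) of all customers under MPS$(\bar\alpha)$, and the pairs (class, waiting time) of the delayed customers under MROS$(\bar\alpha)$. The two sequences have the same law.
\end{lemma}

\begin{proof}
Let the \emph{pool} be the set of customers present under MPS, and the set of customers waiting under MROS. Each sequence records, for the successive customers who enter the pool, their class and the time they spend in it. Call a maximal time interval with a nonempty pool a \emph{spell}. The total number of customers is recurrent, so there are infinitely many spells, all finite. It suffices to show that the evolutions of the pool over successive spells, each timed from its start, are i.i.d.\ with the same law in both systems.

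\emph{Spells start in the same way.} A spell starts when an arrival finds no customer in the MPS system, or exactly one customer in the MROS system. The pool then consists of the newcomer alone. Whether an arrival starts a spell depends only on what happened before it. Hence the newcomer's class and the subsequent arrival stream have their usual law and are independent of the past. Under MROS, the remainder of the ongoing service is exponential with rate $\mu$, independently of all of these.

\emph{Spells evolve in the same way.} During a spell the server is busy, so every arrival joins the pool at the back of its class. When the pool has counts $\bar n$, each of its first $\beta_i(\bar n)$ members of Class~$i$ leaves it at rate $\mu r_i(\bar n)$, and the others cannot leave. Under MPS this is because an exponential remaining requirement is served at speed $r_i(\bar n)$. Under MROS it is because the ongoing service ends at rate $\mu$, and that member is then drawn with probability $r_i(\bar n)$.

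Thus, given the past, every spell in either system has the same initial law and the same dynamics until the pool empties.
\end{proof}

The two extreme choices of $\bar\alpha$ give the corollary stated in \cite{AB}.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, for every class $i$ and every $t\ge0$,
\[
P(W_i^{\mathrm{DROS}}>t)=\rho\,P(S_i^{\mathrm{DPS}}>t),
\qquad
P(W_i^{\mathrm{WFQ}}>t)=\rho\,P(S_i^{\mathrm{GPS}}>t).
\]
\end{corollary}

The proof also yields a version for renewal arrivals. Here steady state refers to the limiting law for the $k$th arrival, given that its class is $i$, as $k\to\infty$.

\begin{corollary}
\label{cor:renewal}
Let the interarrival times be i.i.d.\ copies of a random variable $A>0$ with mean $1/\Lambda$. Let each customer, independently of everything else, belong to Class~$i$ with probability $\lambda_i/\Lambda$. Keep the i.i.d.\ exponential service requirements with rate $\mu>\Lambda$. Then for every $\bar\alpha$, every class $i$ and every $t\ge0$,
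\[
P(W_i(\bar\alpha)>t)=\sigma\,P(S_i(\bar\alpha)>t),
\]
where $\sigma$ is the unique root in $(0,1)$ of $\sigma=E\big[e^{-\mu(1-\sigma)A}\big]$.
\end{corollary}

\begin{proof}
The total number of customers in either system is now that of a GI/M/1 queue. The numbers found by successive arrivals therefore form an ergodic Markov chain with stationary law $(1-\sigma)\sigma^n$, $n\ge0$ \cite[Chapter 6]{Kleinrock75}. So (a) still holds. A customer's class is independent of the number it finds, so $P(W_i(\bar\alpha)>0)=\sigma$.

The proof of Lemma~\ref{lem:main} needs only recurrence, i.i.d.\ classes, and an arrival stream that starts afresh at each arrival. It therefore applies unchanged, and so does the proof of Theorem~\ref{thm:main} with $\sigma$ in place of $\rho$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Under our assumptions, deleting the customers who do not wait turns the sequence of MROS waiting times into a copy of the sequence of MPS sojourn times. The constant in the equivalence is the fraction of customers who remain.

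The relation between stationary distributions that \cite{AB} derives from the balance equations is not needed here, but it follows from the same argument. Record, for each customer entering the pool, the counts $\bar n$ that it finds there. With Poisson arrivals, the count in the proof of Theorem~\ref{thm:main} then gives
\[
P(\text{MROS server busy and $\bar n$ waiting})=\rho\,P(\text{$\bar n$ present under MPS}).
\]

The method does require a spell to be independent of what precedes it. With class dependent service rates, the class of the customer in service carries information from the past. With a separate non-Poisson renewal stream for each class, so do the times since the last arrivals of the other classes. We make no claim for those two models.

\end{document}
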